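# THE INTEGRABILITY CONDITIONS UNDER WHICH A CONDITIONAL MEDIAN CAN BE ESTIMATED IN MEAN

Claude

*Autonomous unpublished manuscript*

### Abstract

Suppose that $X$ has a density on $R^d$ and that the conditional distribution $F_X$ of $Y$ has a unique median $\xi(X)$. Chen and Zhao showed that $E|\xi(X)|<\infty$ does not make the conditional mean absolute error of the kNN median tend to zero. We prove that under this condition every estimate fails for some distribution. More generally, consider a condition $EW(F_X)<\infty$, where $W$ majorizes the absolute median and its domain has a mild closure property. Such a condition admits a consistent estimate if and only if a Jensen inequality holds for mixtures of two distributions. A single modification of the kNN median then succeeds under all admissible conditions, with error probability $O(e^{-r_n})$ for any prescribed $r_n=o(n)$. For example, a moment of order $p\ge1$ for the median and a moment of order $q>0$ for the conditional scale suffice exactly when $pq\ge1$.

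## § 1. Introduction and Main Result

Let $Z_n=\{(X_i,Y_i),\ i\le n\}$ be an iid. sample of $(X,Y)\in R^d\times R^1$. Throughout, the distribution $Q$ of $X$ has a density $f$, and distances are Euclidean. Write $F_x$ for the conditional distribution of $Y$ given $X=x$, and $\xi(x)$ for its median. An *estimate* is any sequence of Borel functions $\hat\xi_n(x)=\hat\xi_n(x,Z_n)$. It is *consistent* if its conditional mean absolute error

$$H(\hat\xi_n)=\int|\hat\xi_n(x)-\xi(x)|\,dQ(x)$$

tends to zero in probability.

Zheng's estimate $\xi_{nk}(x)$ ([1]) is the sample median of the responses at the $k$ nearest neighbors of $x$. Chen and Zhao [2] studied it under four conditions, in which $m(x,u)$ is the largest absolute value of a $u$-quantile of $F_x$:

1°. Every $F_x$ has a unique median.

2°. The map $x\mapsto F_x$ is weakly continuous.

3°. $E\sup\{m(x',\frac12\pm\delta_0):\|x'\|\le2\|X\|\}<\infty$ for some $\delta_0\in(0,\frac12)$.

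4°. For small $a>0$ the set $\{f>a\}$ is open up to a null set.

They proved that $P(H(\xi_{nk_n})\ge\varepsilon)=O(e^{-Ck_n})$ if $k_n/n\to0$ and $\log n/k_n\to0$. They also showed that consistency is lost when 3° is weakened to $E|\xi(X)|<\infty$. Their example has $\xi\equiv0$ and is built against one given estimate. So it does not tell us whether the fault lies with the estimate or with the problem. We therefore ask: *which integrability conditions can replace 3°, if any estimate may be used?*

The earlier results known to us concern particular methods. Stone [3] proved consistency in mean of local quantile estimates when $E|Y|<\infty$. Köhler [4] showed that convergence of the shifted absolute-loss risk need not imply convergence in mean when only $\xi$ is integrable. He restored the implication by assuming, in the main, a uniform lower bound on the conditional mass near $\xi(x)$. The impossibility theorem of Medarametla and Candès [5] covers all methods, but concerns finite-sample confidence intervals.

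For a distribution $F$ on $R^1$, let $m_0(F)$ be the least absolute value of a median of $F$. When the median is unique, denote it by $\mu(F)$. A *gauge* is a Borel function $W$ of $F$, with values in $[0,\infty]$, such that $\mathscr F_W=\{F:W(F)<\infty\}$ is nonempty and each $F\in\mathscr F_W$ has a unique median, with $|\mu(F)|\le W(F)$. In all examples we put $W(F)=\infty$ if the median is not unique. Let $\mathscr C(W)$ be the class of laws of $(X,Y)$ for which $X$ has a density and

$$EW(F_X)<\infty .$$

Call $W$ *regular* if there is $F^*\in\mathscr F_W$ such that $\mathscr F_W$ contains every finite mixture of its members in which $F^*$ has positive weight. For instance, a gauge that is finite for all $F$ with a unique median is regular, with $F^*=N(0,1)$.

We now modify Zheng's estimate. Take integers $k=k_n$ and numbers $\delta_n\in(0,\frac12)$ with

$$k_n/n\to0,\qquad \delta_n\to0,\qquad k_n\delta_n^2/\log n\to\infty. \tag{1}$$

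Let $\hat F_{nx}$ be the empirical distribution of the responses at the $k$ nearest neighbors of $x$. The set

$$I_n(x)=\{y:\ \hat F_{nx}(-\infty,y]\ge\tfrac12-\delta_n,\ \ \hat F_{nx}[y,\infty)\ge\tfrac12-\delta_n\}$$

is a closed interval between two order statistics, and it contains $\xi_{nk}(x)$. Define $\xi_n^*(x)$ as *the point of $I_n(x)$ nearest to zero*. This estimate does not depend on $W$.

**Theorem 1.** *Let $W$ be a regular gauge, and assume* (1). *The following statements are equivalent.*

(a) *Some estimate is consistent for all laws in $\mathscr C(W)$ that satisfy* 1°, 2° *and* 4°.

(b) *There is a constant $C$ such that, for all $F,G\in\mathscr F_W$ and $0\le\theta\le1$,*

$$m_0\big((1-\theta)F+\theta G\big)\le C\big[1+(1-\theta)W(F)+\theta W(G)\big]. \tag{2}$$

(c) *For every law in $\mathscr C(W)$ and every $\varepsilon>0$,*

$$P(H(\xi_n^*)\ge\varepsilon)=O\big(e^{-k_n\delta_n^2/65}\big). \tag{3}$$

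*The implication* (b) ⇒ (c) *holds without regularity.*

Given $r_n=o(n)$, one can satisfy (1) with $k_n\delta_n^2\ge65r_n$ for large $n$. Thus a regular gauge either admits no consistent estimate, or admits the whole range of rates found in [2], with no need of 2° or 4°.

For the applications, measure the scale of $F$ by

$$\sigma(F)=\sup_{0<|u|\le1/4}\frac{|F^{-1}(\frac12+u)-\mu(F)|}{|u|}.$$

If $Y=\xi(X)+s(X)e$, where $e$ is independent of $X$ and has median zero and a positive continuous density, then $\sigma(F_x)$ is a constant multiple of $|s(x)|$.

**Corollary.** *Consider laws for which $X$ has a density and the conditional median is unique, and assume* (1).

(i) *Let $\Phi,\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(t)\ge t$ and $\Psi(t)=o(t)$ as $t\to\infty$. No estimate is consistent for all laws satisfying* 1°, 2°, 4° *and*

$$E\Phi(|\xi(X)|)+E\Psi(|Y|)<\infty.$$

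(ii) *The bound* (3) *holds if $\xi$ is bounded. It also holds if $E\,m(X,\frac12\pm\delta_0)<\infty$ for some $\delta_0\in(0,\frac12)$, and hence under* 3° *or under $E|Y|<\infty$.*

(iii) *Let $p\ge1$ and $q>0$. Some estimate is consistent for all laws with $E|\xi(X)|^p+E\sigma(F_X)^q<\infty$ if and only if $pq\ge1$. In that case* (3) *holds for these laws.*

By (i), even $E\exp(\xi(X)^2)<\infty$ cannot replace 3°, whatever estimate is used. By (ii), boundedness of $\xi$ can replace it, although the bound is unknown. In particular $\xi_n^*$ is consistent in the counterexample of [2].

Several ideas are borrowed. Hiding structure at a scale that the sample cannot resolve is used in [5] and [6]. Defeating an estimate in successive stages by means of its own consistency is an old device; see [7]. Minimizing a functional over a confidence band is Donoho's method [8]. The aim of a rule that succeeds whenever any rule does was formulated, in another setting, by Hanneke [9].

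Theorem 1 and the Corollary are proved in § 2. In § 3 we find how many neighbors the unmodified estimate needs in case (iii), and treat dominated models and symmetric errors.

## § 2. Proof of Theorem 1

**(I) Some preliminary facts.**

Fix a law in $\mathscr C(W)$, and put $v=k/n$ and $w(x)=W(F_x)$. Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. For a ball $B$, let $F_B$ be the distribution of $Y$ given $X\in B$. Let $B_n(x)$ be the smallest closed ball centered at $x$ that contains at least $k$ of the $X_i$. If the $X_i$ are distinct, it contains exactly $k$ of them for all $x$ outside finitely many hyperplanes.

**1.** *There are events $T_n$, with*

$$P(T_n^c)\le8(2n+1)^{c_d}e^{-k\delta_n^2/64}, \tag{4}$$

*on which, for almost all $x$,*

$$\frac v2\le Q(B_n(x))\le2v,\qquad D_n(x):=\sup_I|\hat F_{nx}(I)-F_{B_n(x)}(I)|\le\delta_n. \tag{5}$$

*Here $I$ runs over all intervals, and $c_d$ depends only on $d$.*

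*Proof.* (Compare [10].) Let $\hat P$ be the empirical measure of $Z_n$. The sets $A=B\times I$, with $B$ a closed ball, form a Vapnik–Chervonenkis class. By the relative deviation inequalities ([11], Theorem 5.1), outside an event of probability at most $8(2n+1)^{c_d}e^{-nu^2/4}$, all these sets satisfy

$$|\hat P(A)-P(A)|\le u\sqrt{\max(\hat P(A),P(A))}.$$

Take $u=\delta_n\sqrt v/4$, and let $T_n$ be the event that this holds and the $X_i$ are distinct.

Let $B$ contain exactly $k$ sample points. If $Q(B)>2v$, then $Q(B)/2<u\sqrt{Q(B)}$, whence $Q(B)<4u^2<v$, a contradiction. So $Q(B)\le2v$, and

$$|\hat P(B\times I)-P(B\times I)|\le u\sqrt{2v}\le\delta_nv/2.$$

The case $I=R^1$ gives $|Q(B)-v|\le\delta_nv/2$, so $Q(B)\ge v/2$. Finally,

$$\Big|\frac{\hat P(B\times I)}v-F_B(I)\Big|\le\frac{|\hat P(B\times I)-P(B\times I)|}{v}+\frac{|Q(B)-v|}{v}\le\delta_n .$$

**2.** *There are nonrandom functions $w_n$, uniformly integrable with respect to $Q$ and with $\sup_xw_n(x)=o(n/k)$, such that on $T_n$, for almost all $x$,*

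$$\frac1{Q(B_n(x))}\int_{B_n(x)}w\,dQ\le w_n(x). \tag{6}$$

*Proof.* Put $K_n(x)=\{z:Q(S_{x,\|z-x\|})\le2v\}$, so that $Q(K_n(x))\le2v$. For integrable $h\ge0$ define

$$h_n(x)=\frac2v\int_{K_n(x)}h\,dQ.$$

By (5), $B_n(x)\subset K_n(x)$, and (6) follows. Absolute continuity of the integral gives $\sup w_n=o(1/v)$.

We use the following form of Stone's lemma ([12], Lemma 6.2): for all $z$ and $a>0$,

$$Q\{x:Q(S_{x,\|z-x\|})\le a\}\le\gamma_da,$$

where $\gamma_d$ depends only on $d$. By Fubini's theorem, $\int h_n\,dQ\le4\gamma_d\int h\,dQ$. For $h=(w-M)^+$ we have $w_n\le4M+h_n$. Hence

$$\sup_n\int(w_n-4M)^+dQ\le4\gamma_d\int(w-M)^+dQ\to0\qquad(M\to\infty).$$

**3.** *Choose any sample $z_n\in T_n$ for each large $n$. Then both endpoints of $I_n(x)$ tend to $\xi(x)$ for $Q$-almost all $x$. Also, for each bounded Borel function $g$,*

$$\int g\,dF_{B_n(x)}\to\int g\,dF_x\quad\text{for }Q\text{-almost all }x. \tag{7}$$

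*Proof.* By (5), the radius of $B_n(x)$ tends to zero for almost all $x$ in the support of $Q$. So (7) follows from Lebesgue's differentiation theorem. Apply it to half-lines with rational endpoints and use (5). This shows that $\hat F_{nx}\to F_x$ weakly for $Q$-almost all $x$.

Since the median is unique, the closed sets $(-\infty,\xi(x)-\eta]$ and $[\xi(x)+\eta,\infty)$ have $F_x$-measure less than $\frac12$ for each $\eta>0$. Their $\hat F_{nx}$-measures are therefore eventually less than $\frac12-\delta_n$, and then neither set meets $I_n(x)$.

**4.** *If* (2) *holds, every mixture $\bar F=\int F\,d\pi(F)$ with $\bar W=\int W\,d\pi<\infty$ satisfies $m_0(\bar F)\le C(1+\bar W)$.*

*Proof.* For any $F$ and $t\ge0$,

$$m_0(F)>t\iff F(t,\infty)>\tfrac12\ \text{ or }\ F(-\infty,-t)>\tfrac12. \tag{8}$$

Let $0\le t<m_0(\bar F)$, and suppose for instance that $\bar F(t,\infty)>\frac12$. The point $(\bar F(t,\infty),\bar W)$ is the mean of a random vector with values in the plane set $\{(F(t,\infty),W(F)):F\in\mathscr F_W\}$. So it belongs to the convex hull of that set. By Carathéodory's theorem it lies in a triangle, possibly degenerate, with vertices in the set.

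Move vertically downward to an edge of the triangle. We obtain a mixture of two members of $\mathscr F_W$ with the same mass on $(t,\infty)$ and mean gauge at most $\bar W$. By (8) and (2), $t<C(1+\bar W)$.

**(II) Proof that (b) ⇒ (c) ⇒ (a).**

On $T_n$, every median of $F_{B_n(x)}$ belongs to $I_n(x)$, by (5). Also, $F_{B_n(x)}$ is a mixture of the $F_z$, $z\in B_n(x)$. Hence (I) 4 and (6) give, for almost all $x$,

$$|\xi_n^*(x)|\le m_0(F_{B_n(x)})\le C(1+w_n(x)).$$

Along any sequence $z_n\in T_n$, the functions $\xi_n^*$ are thus uniformly integrable. By (I) 3 they converge $Q$-almost everywhere to $\xi$. Vitali's theorem gives $H(\xi_n^*)\to0$ along every such sequence, so

$$\sup_{Z_n\in T_n}H(\xi_n^*)\to0. \tag{9}$$

For large $n$ we have $P(H(\xi_n^*)\ge\varepsilon)\le P(T_n^c)$, and (3) follows from (4) and (1). Clearly (c) implies (a).

**(III) A law on which a given estimate fails.**

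A *slab* is a set $J\times[0,1]^{d-1}$, where $J$ is a compact interval of positive length. Let $\mathscr G$ be a family of distributions with unique medians. A *step law over $\mathscr G$* is a countable mixture of laws $U\otimes F$, with $F\in\mathscr G$ and $U$ uniform on a slab. We require that the slabs be disjoint and that each bounded set meet only finitely many of them. A step law is *simple* if it has finitely many slabs.

Every step law satisfies 4°. It also satisfies 1° and 2°, for the following version of $F_x$. Let $F_x$ depend only on the first coordinate $x_1$. Across each bounded gap between slabs, interpolate the two quantile functions linearly, and keep $F_x$ constant on unbounded gaps. This is weakly continuous in $x$. The median stays unique, because uniqueness means continuity of the quantile function at $\frac12$. A simple law satisfies 3° as well, since $m(x,\frac12\pm\delta_0)$ is then bounded.

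**Lemma.** *Let $W$ be a gauge and $\mathscr G\supset\mathscr F_W$. Suppose that for every $C>0$ some $G\in\mathscr G$ is a limit in total variation of finite mixtures $\sum\theta_iF_i$, $F_i\in\mathscr F_W$, each satisfying*

$$C\Big(1+\sum\theta_iW(F_i)\Big)<|\mu(G)|. \tag{10}$$

*If $\hat\xi_n$ is consistent for all simple laws over $\mathscr G$, then there are a step law in $\mathscr C(W)$ and integers $n_1<n_2<\cdots$ for which $H(\hat\xi_{n_j})\to\infty$ almost surely.*

*Proof.* Let $U_j$ be uniform on $A_j=[2j,2j+1]\times[0,1]^{d-1}$. Put $n_0=1$ and $P_0=R_0=U_0\otimes F$, with any $F\in\mathscr F_W$. Suppose that we have chosen $n_{j-1}$ and a simple law $P_{j-1}$ over $\mathscr F_W$, whose slabs lie in $A_0\cup\dots\cup A_{j-1}$.

Put $\varepsilon_j=2^{-j}/n_{j-1}$, and take $G$ as in the hypothesis with $C=j/\varepsilon_j$. Set

$$t_j=|\mu(G)|,\qquad p_j=j/t_j<\varepsilon_j,\qquad P'=(1-p_j)P_{j-1}+p_j\,U_j\otimes G .$$

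The law $P'$ is simple over $\mathscr G$. For $n_j$ yet to be chosen, define the set of samples

$$E_j=\big\{Z_{n_j}:\ U_j\{x:|\hat\xi_{n_j}(x)|\ge t_j/2\}\ge\tfrac34\big\}.$$

Outside $E_j$ the error under $P'$ is at least $p_jt_j/8$. By consistency we can therefore fix $n_j>n_{j-1}$ such that, under $P'$,

$$E_j\ \text{ has probability greater than }1-2^{-j}. \tag{11}$$

We now change the component $U_j\otimes G$ three times, preserving the strict inequality (11).

First, replace $G$ by a mixture $\sum\theta_iF_i$, with all $\theta_i>0$, that satisfies (10) and is close enough to $G$ in total variation. Call the resulting joint law $\bar P$. By (10),

$$p_j\sum\theta_iW(F_i)<\varepsilon_j. \tag{12}$$

Second, divide $[0,1)$ into intervals $L_i$ of lengths $\theta_i$. For an integer $N$ and $x\in A_j$, let the conditional distribution be $F_i$ when the fractional part of $Nx_1$ lies in $L_i$. This cuts $A_j$ into finitely many stripes and gives a joint law $P^{(N)}$. As $N\to\infty$,

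$$P^{(N)}(K\times M)\to\bar P(K\times M)$$

for every box $K\subset R^d$ and every Borel set $M\subset R^1$. Moreover $P^{(N)}\le c\bar P$, with $c=\max_i\theta_i^{-1}$. So the $n_j$-fold product measures converge on products of such sets, and are bounded by $c^{n_j}\bar P^{n_j}$. Every Borel set can be approximated in $\bar P^{n_j}$-measure by finite disjoint unions of these products. Hence the product measures converge on $E_j$, and we may fix $N$ for which (11) holds.

Third, shrink each stripe to the concentric slab of relative width $1-\gamma$, keeping its probability and its conditional distribution. This changes the component by at most $\gamma$ in total variation. So (11) is preserved for some $\gamma\in(0,\frac14)$. Denote the new component by $R_j$, and put $P_j=(1-p_j)P_{j-1}+p_jR_j$. This completes the induction.

With $p_0=1$, define the step law

$$P=\sum_{j\ge0}a_jR_j,\qquad a_j=p_j\prod_{l>j}(1-p_l).$$

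For $j\ge1$ we have $\sum_{l>j}p_l\le2^{-j}/n_j$. Hence $p_j/2\le a_j\le p_j$, and $P$ is within $2^{-j}/n_j$ of $P_j$ in total variation. By (11), $P^{n_j}(E_j)>1-2^{1-j}$. By (12),

$$\int_{A_j}|\xi|\,dQ\le\int_{A_j}W(F_x)\,dQ<\varepsilon_j\qquad(j\ge1),$$

so $P\in\mathscr C(W)$.

The $X$-marginal of $R_j$ is within $\frac14$ of $U_j$ in total variation. On $E_j$ it therefore gives mass at least $\frac12$ to $\{|\hat\xi_{n_j}|\ge t_j/2\}$, and

$$H(\hat\xi_{n_j})\ge a_jt_j/4-\varepsilon_j\ge j/8-1 .$$

The Borel–Cantelli lemma finishes the proof.

**(IV) Proof that (a) ⇒ (b).**

Suppose that (b) fails. Given $C$, take a mixture $G_0$ of two members of $\mathscr F_W$, with mean gauge $\bar W$, such that $m_0(G_0)>C(1+\bar W)$. By regularity, $G_s=(1-s)G_0+sF^*\in\mathscr F_W$ for $0<s<1$. As $s\to0$, the mean gauge of this three-component mixture tends to $\bar W$, and (8) gives $\liminf|\mu(G_s)|\ge m_0(G_0)$.

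So for small $s$ the distribution $G=G_s$ is itself a mixture satisfying (10), and the Lemma applies with $\mathscr G=\mathscr F_W$. Every estimate is therefore inconsistent either for a simple law over $\mathscr F_W$ or for the step law of the Lemma. All these laws belong to $\mathscr C(W)$ and satisfy 1°, 2°, 4°. Thus (a) fails, and Theorem 1 is proved.

**(V) Proof of the Corollary.**

Write $\Delta_t$ for the unit mass at $t$.

(i) The gauge $W(F)=\Phi(|\mu(F)|)+\int\Psi(|y|)\,dF$ is regular, with $F^*=N(0,1)$. For $t>0$ take

$$F=(\tfrac12+\eta)\Delta_0+(\tfrac12-\eta)\Delta_t,\qquad G=\Delta_t,\qquad\theta=2\eta.$$

The mixture has mass $\frac12+2\eta^2$ at $t$, so its median is $t$. Letting $\eta\to0$ in (2) would give $t\le C(1+\Phi(0)+\Psi(t))$. This is false for large $t$.

(ii) If $|\xi|\le M$, let $W(F)=|\mu(F)|$ when this is at most $M$, and $W(F)=\infty$ otherwise. By (8), all mixtures of members of $\mathscr F_W$ have $m_0\le M$, so (2) holds.

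Next let $W(F)$ be the largest absolute value of a $(\frac12\pm\delta_0)$-quantile of $F$. If $W(F)\le t$, then $F(t,\infty)$ and $F(-\infty,-t)$ are at most $\frac12-\delta_0$. By (8), a mixture with $m_0>t$ must give weight greater than $\delta_0$ to components with $W>t$. So (2) holds with $C=1/\delta_0$. By Markov's inequality this gauge is at most a constant times $\int|y|\,dF$.

(iii) The case $q>1$ follows from the case $q=1$, so let $q\le1$. Put

$$W_{pq}(F)=1+|\mu(F)|^p+\sigma(F)^q .$$

This gauge is regular, because a mixture with a normal component has a quantile function that is Lipschitz on $[\frac14,\frac34]$.

Suppose that $pq<1$, and choose $b\in(p,1/q)$. For $t>1$ put $s=t^b$. Let $F$ be uniform on $[-s,s]$, and let $G=\Delta_t$ and $\theta=t/s$. The mixture gives mass $(1+\theta^2)/2$ to $[t,\infty)$, so $m_0\ge t$. Its mean gauge is at most $1+(2s)^q+t^{p+1}/s=o(t)$. Hence (2) fails.

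Suppose that $pq\ge1$. We prove more than (2), for later use. Let $\bar F=\int F\,d\pi$, $a=\int W_{pq}\,d\pi<\infty$ and $0\le D\le\frac1{16}$. We claim that

$$\max\{\bar F(t,\infty),\ \bar F(-\infty,-t)\}\ge\tfrac12-D\ \Longrightarrow\ t\le32a+4D(4a)^{1/q}. \tag{13}$$

The two tails are treated alike, so consider the right one. We may assume $t>32a$. Put $s=(4a)^{1/q}$ and $u=\min\{\frac14,t/(2s)\}$. Since $a\ge1$, Markov's inequality gives

$$\pi(\sigma>s)\le\tfrac14,\qquad\beta:=\pi(|\mu|>t/2)\le a(2/t)^p\le\tfrac1{16}.$$

Components with $|\mu|\le t/2$ have $F(t,\infty)\le\frac12$. Those which also have $\sigma\le s$ carry weight at least $\frac12$, and satisfy $F(t,\infty)\le\frac12-u$. Therefore

$$\tfrac12-D\le\tfrac12+\tfrac12\beta-\tfrac12u,$$

so $u\le\beta+2D<\frac14$. It follows that $u=t/(2s)$ and $t\le2s\beta+4sD$. Because $1/q\le p$, we have $2s\beta\le2a(8a/t)^p\le a/2$. This proves (13). With $D=0$, (13) and (8) give (2).

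## § 3. Some Remarks

**1.** In case (iii) with $q<1$, the estimate $\xi_n^*$ can be used as soon as $k_n/\log n\to\infty$ and $k_n/n\to0$. The unmodified estimate needs $k_n$ to grow like a power of $n$.

**Theorem 2.** *Let $0<q<1$, $pq\ge1$, $k_n/n\to0$ and $\log n/k_n\to0$. Then $\xi_{nk_n}$ is consistent for all laws in $\mathscr C(W_{pq})$ if and only if*

$$\liminf_{n\to\infty}\ k_n\,n^{-(2-2q)/(2-q)}>0. \tag{14}$$

*Proof.* Condition (14) says that $b_n=k_n^{-1/2}(n/k_n)^{1/q-1}$ is bounded.

Assume this, and choose $\delta_n$ satisfying (1). If $|\xi_{nk}(x)|>t\ge0$, then $\hat F_{nx}$ gives mass at least $\frac12$ to $(t,\infty)$ or to $(-\infty,-t)$. So on $T_n$, for large $n$, (5), (6) and (13) yield $|\xi_{nk}|\le32w_n+4D_n(4w_n)^{1/q}$. Hence

$$|\xi_{nk}-\xi|\le\min\{|\xi_{nk}-\xi|,\ 32w_n+|\xi|\}+4D_n(4w_n)^{1/q}.$$

The integral of the first term tends to zero uniformly on $T_n$, by the argument for (9).

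For the second term, fix $x$. Given the radius of $B_n(x)$, the $k-1$ responses from its interior are, in random order, an iid. sample from $F_{B_n(x)}$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $ED_n(x)\le ck^{-1/2}$, with $c$ an absolute constant. By (I) 2,

$$E\int D_nw_n^{1/q}\,dQ\le ck^{-1/2}(\sup w_n)^{1/q-1}\int w_n\,dQ=o(b_n).$$

Since $P(T_n)\to1$, the estimate is consistent.

Conversely, let $b_n$ be unbounded. Choose $n_1<n_2<\cdots$ with

$$v_j=k_{n_j}/n_j\le2^{-j-2},\qquad b_{n_j}\ge j^22^{j/q}.$$

Take slabs $A_0',A_1',\dots$ of unit width, at mutual distances greater than $\sqrt d$. Form a step law in which $A_j'$, $j\ge1$, has probability $2v_j$ and conditional distribution $N(0,s_j^2)$, where $s_j^q=2^{-j}/v_j$. Give $A_0'$ the remaining probability and the conditional distribution $N(0,1)$. This law belongs to $\mathscr C(W_{pq})$ and has $\xi\equiv0$.

Let $n=n_j$. With probability tending to one, $A_j'$ contains at least $k$ sample points. Given such $X_1,\dots,X_n$, for each $x\in A_j'$ the variable $\xi_{nk}(x)/s_j$ is the median of $k$ independent standard normal variables. By asymptotic normality, the probability that its modulus is at most $1/(j\sqrt k)$ tends to zero. By Markov's inequality, with probability tending to one, $|\xi_{nk}|>s_j/(j\sqrt k)$ on at least half of $A_j'$. Then

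$$H(\xi_{nk})\ge\frac{v_js_j}{j\sqrt k}=\frac{2^{-j/q}b_{n_j}}j\ge j .$$

This proves the theorem.

**2.** A structural assumption on $F_x$ is expressed by putting $W=\infty$ outside the model. The resulting gauge need not be regular. For dominated models there is still a complete criterion. Call a bounded Borel function $g$ a *minorant* if $\int g\,dF\le1+W(F)$ for all $F\in\mathscr F_W$, and put

$$V(F)=\sup\Big\{\int g\,dF:\ g\text{ is a minorant}\Big\}.$$

**Theorem 3.** *Let $W$ be a gauge such that $\mathscr F_W$ is dominated by a $\sigma$-finite measure $\nu$. Then statement* (a) *holds if and only if $|\mu|\le CV$ on $\mathscr F_W$ for some $C$. In that case, under* (1), *a truncation of $\xi_{nk}$ depending on $W$ attains the bound* (3) *for every law in $\mathscr C(W)$.*

*Proof.* Identify distributions with their densities. Let $K$ be the closed convex hull in $L_1(\nu)\times R^1$ of $\{(F,r):F\in\mathscr F_W,\ r\ge1+W(F)\}$. We claim that $(G,V(G))\in K$ for $G\in\mathscr F_W$. Otherwise the Hahn–Banach theorem gives a bounded Borel $g$ and numbers $\lambda,c$ with

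$$\int g\,dF-\lambda r\le c<\int g\,dG-\lambda V(G)\qquad\text{for all }(F,r)\in K.$$

Taking $(F,r)=(G,1+W(G))$ and using $V(G)\le1+W(G)$, we find $\lambda>0$. Then $(g-c)/\lambda$ is a minorant whose $G$-integral exceeds $V(G)$, a contradiction.

Consequently, if $|\mu(G)|>CV(G)$, then $G$ is a limit in total variation of mixtures satisfying (10). The Lemma, with $\mathscr G=\mathscr F_W$, proves necessity.

Now assume $|\mu|\le CV$ on $\mathscr F_W$. This family is separable in total variation. For each rational $r$, its subset $\{V>r\}$ is the union, over all minorants, of the relatively open sets $\{F:\int g\,dF>r\}$. Countably many of these sets suffice. Hence there are minorants $g_1=1,g_2,\dots$ with

$$|\mu(F)|\le C\sup_j\int g_j\,dF,\qquad F\in\mathscr F_W. \tag{15}$$

The rest of the proof uses only (15). Put

$$V_n(x)=\max\Big\{\int g_j\,d\hat F_{nx}:\ j\le n,\ 2\delta_n\|g_j\|_\infty\le1\Big\},$$

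and let $\tilde\xi_n(x)$ be the point of $[-CV_n(x),CV_n(x)]$ nearest to $\xi_{nk}(x)$.

Apply (I) 1 also to the pairs $(X,g_j(Y))$, $j\le n$, and intersect the resulting events with $T_n$. Call the intersection $T_n'$. Its complement has probability at most $n+1$ times the bound (4). On $T_n'$,

$$\Big|\int g_j\,d\hat F_{nx}-\int g_j\,dF_{B_n(x)}\Big|\le2\delta_n\|g_j\|_\infty,\qquad j\le n.$$

By (6), $V_n\le2+w_n$. Along any sequence $z_n\in T_n'$, (7) and (15) give $\liminf CV_n\ge|\xi|$, and (I) 3 gives $\xi_{nk}\to\xi$, both $Q$-almost everywhere. Thus $\tilde\xi_n\to\xi$ $Q$-almost everywhere, and $|\tilde\xi_n|\le C(2+w_n)$. The argument of § 2 (II) completes the proof.

**3.** For symmetric errors the condition $E|\xi(X)|<\infty$ does suffice. However, an estimate that exploits this must fail somewhere in the class studied in [2].

**Theorem 4.** *Let $\mathscr S$ be the class of laws for which $X$ has a density, almost every $F_x$ is symmetric about a unique median, and $E|\xi(X)|<\infty$. Under* (1), *a truncation of $\xi_{nk}$ attains the bound* (3) *for every law in $\mathscr S$. No estimate is consistent both for all laws in $\mathscr S$ and for all laws satisfying* 1°–4°.

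*Proof.* We have $\mathscr S=\mathscr C(W)$, where $W=|\mu|$ on symmetric distributions with a unique median and $W=\infty$ elsewhere. Put $\psi_M(y)=\max(-M,\min(y,M))$. If $F$ is the distribution of $\mu+e$ with $e$ symmetric about zero, then

$$\int\psi_M\,dF=E[\psi_M(\mu+e)-\psi_M(e)].$$

The expression in brackets has modulus at most $|\mu|$ and tends to $\mu$ as $M\to\infty$. So the functions $1$ and $\pm\psi_M$, $M=1,2,\dots$, are minorants, and they satisfy (15) with $C=1$. The second half of the preceding proof gives the first assertion.

For the second assertion, take $t>2$ and $\eta=1/t$, and put

$$F=(\tfrac12-\eta)(\Delta_{-t}+\Delta_t)+2\eta\Delta_0,\qquad G=(1-2\eta)F+2\eta\Delta_t .$$

Both components of $G$ lie in $\mathscr F_W$, and their mean gauge is $2$. Since $G$ has mass $\frac12+2\eta^2$ at $t$, we have $\mu(G)=t$. As $t$ is arbitrary, the Lemma applies with $\mathscr G$ the family of all distributions with a unique median. Simple laws satisfy 1°–4°. So an estimate that is consistent under 1°–4° fails for some law in $\mathscr S$.

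**4.** We have not classified all gauges that are neither regular nor dominated. For these, each of (2) and (15) remains sufficient for (a), and the hypothesis of the Lemma with $\mathscr G=\mathscr F_W$ still excludes (a).

### References

[1] Zheng Zhongguo, Asymptotic properties of NN estimates of conditional median (in Chinese), as cited in [2].

[2] Chen Xiru and Zhao Lincheng, The optimal rate of convergence of error for kNN median regression estimates, *Chin. Ann. of Math.*, 7B (2), 1986.

[3] Stone, C. J., Consistent nonparametric regression, *Ann. Statist.*, 5, 1977, 595.

[4] Köhler, H., On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods, arXiv:2303.15210, 2023.

[5] Medarametla, D. and Candès, E., Distribution-free conditional median inference, *Electron. J. Statist.*, 15, 2021, 4625.

[6] Barber, R. F., Is distribution-free inference possible for binary regression? *Electron. J. Statist.*, 14, 2020, 3487.

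[7] Adams, T. M. and Nobel, A. B., On density estimation from ergodic processes, *Ann. Probab.*, 26, 1998, 794.

[8] Donoho, D. L., One-sided inference about functionals of a density, *Ann. Statist.*, 16, 1988, 1390.

[9] Hanneke, S., Learning whenever learning is possible: universal learning under general stochastic processes, *J. Mach. Learn. Res.*, 22, 2021.

[10] Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S., An adaptive nearest neighbor rule for classification, *Advances in Neural Information Processing Systems*, 32, 2019.

[11] Boucheron, S., Bousquet, O. and Lugosi, G., Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, 9, 2005, 323.

[12] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H., *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.
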